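# BLOCKWISE BOOTSTRAP VALIDITY NEED NOT PASS FROM THE EMPIRICAL PROCESS TO GM-ESTIMATES

Claude

*Autonomous unpublished manuscript*

Let $F$ be the law of $p+1$ consecutive values of a Gaussian AR($p$) process with nonzero coefficients. We consider GM-estimates with a smooth weight of order $|x|^{-2}$ and a piecewise smooth score whose first discontinuous derivative has order $r-1\ge1$.

For $r\le p$ and $0<a<1$ we construct stationary sequences with marginal $F$ and strong-mixing rate $O(n^{-a})$ whose $(p+1)$-dimensional empirical process has a Gaussian limit. The blockwise bootstrap reproduces this limit almost surely whenever $l\to\infty$ and $l=O(n^{1/2-\eta})$, $\eta>0$. Nevertheless the GM-estimate has a stable limit at a rate slower than $n^{-1/2}$, and its bootstrap confidence balls have coverage tending to zero. We determine the worst possible rate exponent among sequences with this marginal and mixing rate whose empirical process has sup-norm bounded in $L^2$.

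For $r\le p$ we also find the maximum bias over small Kolmogorov neighborhoods of $F$, with its exact constant. The GM-functional is Fréchet-differentiable at $F$ if and only if $p\le 2r-3$, which corrects a lemma of Bühlmann (1994).

*Key words and phrases.* Bootstrap, empirical process, Fréchet-differentiability, GM-estimates, maximum bias, stable limit, strong mixing.

## 1. Introduction.

A common way to justify the blockwise bootstrap of Künsch (1989) has two steps. One proves it for the empirical process, and one passes to the statistic of interest by a smoothness property in the sup-norm. Bühlmann (1994) carried out the first step in every dimension, almost surely, for block lengths $O(n^{1/2-\eta})$ and a fast polynomial mixing rate. His example for the second step was the GM-estimate of an autoregression.

Later work has mostly concerned the first step. Peligrad (1998) weakened the mixing condition for real observations, and Radulović (1996) treated classes of functions under absolute regularity. For the process itself, $\alpha(n)=O(n^{-a})$ with $a>1$ suffices in every dimension [Rio (2000)]. Dedecker, Kroll, Merlevède and Wendler (2026) treat large classes under geometric mixing.

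The attraction of the second step is that it ignores the dependence structure. Radulović, Wegkamp and Zhao (2017) showed that convergence of the empirical process to a continuous Gaussian limit always extends to functions of bounded Hardy–Krause variation. Radulović and Wegkamp (2018) proved such a transfer on the line, for the bootstrap as well.

We show that no such transfer holds for the standard robust scores, and we determine how much can be lost. Take Huber's score and $p\ge2$. A root-$n$ rate for the empirical distribution function guarantees only the rate $n^{-1/(p+1)}$ for the GM-estimate. This exponent cannot be improved, even for strong-mixing sequences that satisfy the full conclusion of Bühlmann's Theorem 1. Theorems 1 and 2 below give the sharp exponent for each mixing rate $n^{-a}$, $0<a<1$, under an $L^2$ bound on the empirical process.

The cause is analytic. A distribution can oscillate in the direction of the residual on a scale $h$ while its distribution function moves by only $h^{p+1}$. Theorem 3 gives the resulting maximum bias, with its constant, and the exact order of the linearization error. It implies that Lemma 12 of Bühlmann (1994), which asserts Fréchet-differentiability for every $p$ and continuously differentiable scores, fails for Tukey's biweight when $p\ge4$.

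Maximum bias goes back to Huber (1964). For regression it has been computed over contamination neighborhoods [Martin, Yohai and Zamar (1989); Berrendero and Zamar (2001)]. Clarke (1983) gave sufficient conditions for Fréchet-differentiability of M-functionals, and Fasano, Maronna, Sued and Yohai (2012) work with a weaker notion for regression.

Three ideas used here come from elsewhere. In numerical integration it is known that oblique kinks can have infinite Hardy–Krause variation [Owen (2005)], and that in dimension $d$ boxes control convex sets only with exponent $1/d$ [Zaremba (1970)]. Our constant rests on an inequality of Hörmander (1954). Heavy-tailed renewal times are a classical source of mixing sequences with stable limits [Davydov (1973)]. The new point of our construction is that the heavy tails affect the estimate without disturbing the Gaussian behavior of the empirical process or of its bootstrap.

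## 2. Preliminaries and results.

Let $d=p+1$. Consider the causal stationary AR($p$) model with standard normal innovations and coefficient vector $\phi$, where
$$\Pi=|\phi_1\cdots\phi_p|>0.$$
Let $F$ be the law of $(X_t,\dots,X_{t-p})$ in this model. We identify measures with their distribution functions, and $\|G-F\|$ is the sup-norm on $\mathbb R^d$. Write $z=(y,x)\in\mathbb R\times\mathbb R^p$ and $u=y-\phi'x$. Then $F$ has density $f(z)=g(u)m(x)$, where $g$ is standard normal and $m$ is the density of $p$ consecutive values.

A function on $\mathbb R$ is *piecewise smooth* if finitely many knots divide the line into intervals on which it is $C^\infty$ up to the endpoints. We assume throughout:

**(A1)** $\psi$ is odd, continuous, piecewise smooth and constant near $\pm\infty$, and $\int\psi'g\neq0$. For some $r\ge2$, the functions $\psi,\dots,\psi^{(r-2)}$ are continuous, while $\psi^{(r-1)}$ has jumps $J_i\ne0$ at a nonempty set of knots $c_i$.

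**(A2)** $w:\mathbb R^p\to[0,\infty)$ is $C^\infty$ and not identically zero. It and each of its partial derivatives are $O(|x|^{-2})$ at infinity.

Huber's and Hampel's scores have $r=2$, and the biweight has $r=3$. Put
$$\Psi(z,\theta)=\psi(y-\theta'x)w(x)x,\qquad \Lambda(G)=\int\Psi(z,\phi)\,dG,\qquad M=\int\psi'(u)w(x)xx'\,dF.$$
Then $\Lambda(F)=0$ and $M$ is nonsingular.

The GM-functional $T(G)$ is the root of $\int\Psi(z,\theta)\,dG=0$ in a small fixed ball around $\phi$. By Lemma 3 it exists and is unique when $\|G-F\|$ is small. Its definition for other $G$ is immaterial. Its linearization error is
$$R(G)=T(G)-\phi-M^{-1}\Lambda(G).$$

For a stationary real sequence $\{X_t\}$, let $Z_t=(X_t,\dots,X_{t-p})$ and let $F_n$ be the empirical distribution of $Z_1,\dots,Z_n$. To form $F_n^*$, draw blocks $(Z_{i+1},\dots,Z_{i+l})$ with independent uniform $i\in\{0,\dots,n-l\}$ until $n$ vectors are obtained, shortening the last block if necessary. Set
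$$W_n=\sqrt n(F_n-F),\quad W_n^*=\sqrt n(F_n^*-E^*F_n^*),\quad \hat\phi_n=T(F_n),\quad\hat\phi_n^*=T(F_n^*).$$
We call $l=l(n)$ *admissible* if $l\to\infty$ and $l=O(n^{1/2-\eta})$ for some $\eta\in(0,\frac12)$. Weak convergence $\Rightarrow$ refers to the sup-norm. Our limits are continuous, so it also holds in the Skorohod topology. Finally, let
$$\kappa_a=\frac12-\frac{1-a}{2(1+a)}\Big(1-\frac rd\Big).$$

**THEOREM 1.** *Assume* (A1), (A2) *and $r\le p$. Let $0<a<1$ and $\kappa_a<\kappa<\frac12$. There is a stationary sequence with $Z_t\sim F$ and $\alpha(n)=O(n^{-a})$ that has the following properties.*

(a) *$W_n\Rightarrow W$ for a continuous centered Gaussian process $W$, and $\sup_nE\|W_n\|^2<\infty$.*

(b) *For every admissible $l$, $W_n^*\Rightarrow W$ almost surely.*

(c) *$n^\kappa(\hat\phi_n-\phi)$ converges in law to $Sv$, where $v\ne0$ is a fixed vector and $S$ is nondegenerate symmetric stable with index $1/(1-\kappa)$.*

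(d) *For every admissible $l$, $n^\kappa(\hat\phi_n^*-\hat\phi_n)\to0$ in probability. Consequently, a ball around $\hat\phi_n$ whose radius is the bootstrap quantile of $|\hat\phi_n^*-\hat\phi_n|$ at a fixed level in $(0,1)$ covers $\phi$ with probability tending to zero.*

**THEOREM 2.** *Assume* (A1), (A2), *$r\le p$ and $0<a<1$. For every stationary sequence with $Z_t\sim F$, $\alpha(n)=O(n^{-a})$ and $\sup_nE\|W_n\|^2<\infty$,*
$$\hat\phi_n-\phi=O_P(n^{-\kappa_a}).$$

As $a$ increases from 0 to 1, the critical exponent $\kappa_a$ increases from $r/(2d)$ to $\frac12$.

For the last theorem, let $b_k$ be the 1-periodic function equal to $B_k/k!$ on $[0,1)$, where $B_k$ is the Bernoulli polynomial. Put
$$\Omega_k=\tfrac12(\sup b_k-\inf b_k),\qquad K=\Omega_r\Big(\frac{\Pi}{\Omega_d}\Big)^{r/d}\sum_i|J_i|\,g(c_i)^{1-r/d}.$$

**THEOREM 3.** *Assume* (A1), (A2) *and $r\le p$, and let $\varepsilon\to0$.*

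(a) *For every $e\in\mathbb R^p$,*
$$\varepsilon^{-r/d}\sup_{\|G-F\|\le\varepsilon}e'(T(G)-\phi)\ \longrightarrow\ K\int|e'M^{-1}x|\,w(x)\,m(x)^{1-r/d}\,dx.$$

(b) *$\sup_{\|G-F\|\le\varepsilon}|R(G)|$ has exact order $\varepsilon^{(2r-1)/d}$.*

*Both statements remain true if $G$ is restricted to marginals of stationary sequences.*

For example, Huber's score with corner $c$ and $p=2$ gives $K=\frac92(\Pi^2g(c)/3)^{1/3}$.

**COROLLARY 1.** *Under* (A1) *and* (A2), *$T$ is Fréchet-differentiable at $F$ in the sup-norm if and only if $p\le2r-3$.*

As is customary for statistical functionals, the derivative is only required to be linear.

PROOF. Apply (4) below to the mixtures $(1-s)F+sG$, $s\downarrow0$. This shows that the only possible derivative is $M^{-1}\Lambda$, so differentiability means $R(G)=o(\|G-F\|)$. For $r\le p$ this holds exactly when $2r-1>d$, by Theorem 3(b). For $r>p$ it holds by Lemma 3, and in that case $p\le r-1\le2r-3$. □

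REMARK. The biweight with $w(x)=(1+|x|^2)^{-1}$ satisfies the hypotheses of Bühlmann's Lemma 12. The step of that proof which fails is the claim that $\Psi$ has bounded variation. His Theorem 1 is not affected. The conclusion of his Theorem 2 also survives in our setting. It concerns data that follow the autoregression, so that $\Lambda(F_n)$ and $\Lambda(F_n^*)$ are $O_P(n^{-1/2})$, and (4) then supplies the linearization. The sequences of our Theorem 1 have the same $d$-dimensional marginal as the autoregression but do not follow it.

Sections 3 and 4 prove Theorem 3. Sections 5 and 6 prove Theorems 1 and 2.

## 3. Linearization of the GM-functional.

In Sections 3 and 4, $G$ is a probability distribution with $\|G-F\|\le\varepsilon\le\frac12$, $\mu=G-F$ and $|\theta-\phi|\le1$. Constants $C$ do not depend on $G$, $\varepsilon$ or $\theta$. We write $\partial=\partial_y\partial_{x_1}\cdots\partial_{x_p}$ and $\partial_S=\prod_{j\in S}\partial_{x_j}$.

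**LEMMA 1.** *Let $v$ be smooth and constant near $\pm\infty$, and let $\zeta\in C_c^\infty(\mathbb R^p)$. Then, with $C_\zeta=C\sum_S\|\partial_S\zeta\|_1$,*
$$\Big|\int v(y-\theta'x)\zeta(x)\,d\mu\Big|\le\varepsilon|\theta_1\cdots\theta_p|\,\|\zeta\|_1\|v^{(d)}\|_1+\varepsilon C_\zeta\Big(|v(\infty)|+\sum_{j=1}^{d-1}\|v^{(j)}\|_1\Big).$$

PROOF. For $q(z)=\{v(y-\theta'x)-v(\infty)\}\zeta(x)$ we have $q(z)=(-1)^d\int_{s\ge z}\partial q(s)\,ds$. Fubini's theorem gives $|\int q\,d\mu|\le\varepsilon\|\partial q\|_1$, and
$$\partial q=\sum_{S\subset\{1,\dots,p\}}\ \prod_{j\notin S}(-\theta_j)\ v^{(d-|S|)}(y-\theta'x)\,\partial_S\zeta(x).$$
The same argument in $\mathbb R^p$ gives $|\int\zeta\,d\mu|\le C_\zeta\varepsilon$. □

**LEMMA 2.** *Let $1\le k\le d$. Let $v$ be piecewise smooth and constant near $\pm\infty$, with $v\in C^{k-2}$ if $k\ge2$. Let $\xi$ be smooth on $\mathbb R^p$, with $\xi$ and each of its derivatives bounded. Then*
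$$\Big|\int v(y-\theta'x)\xi(x)\,d\mu\Big|\le\begin{cases}C\varepsilon^{k/d},&k<d,\\ C\varepsilon\log^p(1/\varepsilon),&k=d.\end{cases}$$

PROOF. For $0<h\le1$ there are smooth functions $v_-\le v\le v_+$, equal to $v$ outside a fixed interval, such that
$$\|v_+-v_-\|_1\le Ch^k,\qquad\|v_\pm^{(j)}\|_1\le Ch^{k-d}\quad(1\le j\le d).\tag{1}$$
To construct them, convolve $v$ with a smooth compactly supported kernel of bandwidth $h$ whose moments of orders $1,\dots,d$ vanish. The derivative bounds hold because $v^{(k)}$ is a finite measure. The approximation error is $O(h^{k-1})$ within distance $O(h)$ of a knot, $O(h^k)$ elsewhere, and zero outside a fixed interval. Now add or subtract smooth bumps of height $Ch^{k-1}$ and width $Ch$ at the knots, and one bump of height $Ch^k$ and fixed width.

By taking differences we may assume $\xi\ge0$. Fix $\delta>0$ and a smooth partition of unity $\chi_j(x)=\chi(x/\delta-j)$, $j\in\mathbb Z^p$, with $\chi\ge0$ compactly supported. Let $m_j=\int\chi_jm$. Since $G$ is a positive measure, Lemma 1 and (1) yield
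$$\int v\xi\chi_j\,d\mu\le\int v_+\xi\chi_j\,d\mu+\int(v_+-v)\xi\chi_j\,dF\le C\varepsilon h^{k-d}+Ch^km_j.$$
The function $v_-$ gives the corresponding lower bound. With $h=\min\{1,(\varepsilon/m_j)^{1/d}\}$ we get
$$\Big|\int v\xi\chi_j\,d\mu\Big|\le C\big(\varepsilon^{k/d}m_j^{1-k/d}+\varepsilon\big).\tag{2}$$
The one-dimensional marginals of $G$ are within $\varepsilon$ of Gaussian ones, so
$$\sum_{|j|>\log(1/\varepsilon)}\int\chi_j\,d(F+G)\le C\varepsilon.\tag{3}$$
Sum (2) over $|j|\le\log(1/\varepsilon)$, and note that $\sum_jm_j^{1-k/d}<\infty$ for $k<d$. □

**LEMMA 3.** *For small $\varepsilon$, $T(G)$ is well defined and, uniformly in $G$,*
$$T(G)-\phi=(M^{-1}+o(1))\Lambda(G).\tag{4}$$
*If $r\le p$, then $|\Lambda(G)|\le C\varepsilon^{r/d}$ and $|R(G)|\le C\varepsilon^{(2r-1)/d}$. If $r>p$, then $R(G)=o(\varepsilon)$.*

PROOF. Let $M_G(\theta)=\int\psi'(y-\theta'x)w(x)xx'\,dG$, with $\psi'$ the right derivative. As $\psi$ is Lipschitz,
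$$\int\{\Psi(z,\theta)-\Psi(z,\tilde\theta)\}\,dG=-\int_0^1M_G(\tilde\theta+s(\theta-\tilde\theta))\,ds\ (\theta-\tilde\theta).$$
The function $M_F$ is Lipschitz, because $F$ is Gaussian. Put $k=\min(r,d)$. Lemma 2, applied to $\psi'$ with $k-1$ in place of $k$, gives
$$|M_G(\theta)-M|\le C\big(|\theta-\phi|+\varepsilon^{(k-1)/d}\big).$$
It also gives $\Lambda(G)=O(\varepsilon^{r/d})$ if $r\le p$, and $\Lambda(G)=O(\varepsilon\log^p(1/\varepsilon))$ otherwise.

Hence, for small $\varepsilon$, the map $\theta\mapsto\theta+M^{-1}\int\Psi(z,\theta)\,dG$ is a contraction of a small fixed ball around $\phi$. Its fixed point is $T(G)$. With $\bar M=\int_0^1M_G(\phi+s(T(G)-\phi))\,ds$ we have
$$T(G)-\phi=\bar M^{-1}\Lambda(G),\qquad R(G)=-M^{-1}(\bar M-M)(T(G)-\phi).\tag{5}$$
All assertions follow. □

From now on $r\le p$. We introduce the perturbations used in all lower bounds. Fix a knot $c=c_i$ with jump $J=J_i$. Let $\vartheta\in C_c^\infty(\mathbb R)$ take values in $[0,1]$, equal 1 near $c$, and have no other knot in its support. For $\chi\in C_c^\infty(\mathbb R^p)$, a smooth periodic function $D$ and $0<h\le1$, put
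$$H_h(z)=\frac{h^d}{\prod_j(-\phi_j)}\,\vartheta(u)\chi(x)\,D\Big(\frac{u-c}h\Big).\tag{6}$$
This is the distribution function of a signed measure with density
$$\partial H_h=\sum_{j=0}^dh^ja_j(u,x)\,D^{(d-j)}\Big(\frac{u-c}h\Big),\qquad a_0=\vartheta\chi,\tag{7}$$
where the $a_j\in C_c^\infty$ do not depend on $h$.

Since $H_h$ has compact support, all $p$-dimensional marginals of this measure vanish. Thus, if $F+H_h$ is a positive measure, it is the marginal of a stationary Markov chain of order $p$. The same holds for sums of such perturbations.

**LEMMA 4.** *As $h\to0$,*
$$\int\Psi(z,\phi)\,dH_h=(-h)^rJD^{(d-r)}(0)\int\chi wx\,dx+O(h^{r+1}).\tag{8}$$
*If $\theta-\phi=o(h)$, then*
$$\int\psi'(y-\theta'x)wxx'\,dH_h=(-h)^{r-1}JD^{(d-r+1)}(0)\int\chi wxx'\,dx+o(h^{r-1}).\tag{9}$$

PROOF. A constant $D$ contributes $O(h^d)$ to both integrals, so we may assume that $D$ has mean zero. Derivatives of negative order then denote periodic primitives with mean zero.

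Fix $x$ in the support of $\chi$ and put $s=(\theta-\phi)'x$. Let $(v,k)$ be $(\psi,r)$ or $(\psi',r-1)$. The $k$th distributional derivative of $u\mapsto v(u-s)a_j(u,x)$ is a mass $Ja_j(c+s,x)$ at $c+s$ plus a compactly supported function of bounded variation. Integrate by parts $k$ times, and once more for the latter function. Uniformly in $x$,
$$\int v(u-s)a_j(u,x)D^{(d-j)}\Big(\frac{u-c}h\Big)du=(-h)^k\big\{Ja_j(c+s,x)D^{(d-j-k)}(s/h)+O(h)\big\}.$$
Combine this with (7) and integrate over $x$. □

PROOF OF THEOREM 3(b). Lemma 3 gives the upper bound. For the lower bound take $D(t)=\cos(t+\pi/4)$, none of whose derivatives vanishes at 0. Take a nonzero $\chi\ge0$ supported in a ball that avoids the origin and on which $w>0$. Then $\int\chi wx\,dx\ne0$, and $\int\chi wxx'\,dx$ is positive definite. After multiplying $\chi$ by a small constant we have, for $0<h\le1$,
$$|\partial H_h|\le f/2,\qquad\|H_h\|\le Ch^d,\qquad\int\Psi(z,\phi)\,dH_h=h^r(\lambda+O(h)),\quad\lambda\ne0.\tag{10}$$

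For $G=F+H_h$, (4) gives $T(G)-\phi=h^r(M^{-1}\lambda+o(1))$, which is $o(h)$. By (9) and the Lipschitz property of $M_F$, the matrix $h^{1-r}(\bar M-M)$ has a nonsingular limit. By (5), $|R(G)|$ has exact order $h^{2r-1}$. Take $h=(\varepsilon/C)^{1/d}$. □

## 4. The maximum bias.

We use the following form of the inequality of Hörmander (1954).

> *Suppose that $|D|\le A$ on $\mathbb R$ and $D^{(d)}\ge-B$ in the sense of distributions, where $A,B>0$. Define $\tau$ by $B\tau^d\Omega_d=A$. Then, for $2\le r<d$, the range of $D^{(d-r)}$ is contained in the range of $-B\tau^rb_r$.*

This is the case $B'=\infty$ of his comparison under $-B\le D^{(d)}\le B'$. The version for distributions follows by mollification. The extremal functions are the translates of
$$D(t)=-B\tau^d\{b_d(t/\tau)-\bar b_d\},\qquad\bar b_d=\tfrac12(\max b_d+\min b_d).\tag{11}$$

We also use $b_r(-t)=(-1)^rb_r(t)$ and the identity
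$$\sum_ig(c_i)^{1-r/d}\max_t\{sJ_ib_r(t)\}=|s|\,\Omega_r\sum_i|J_i|g(c_i)^{1-r/d},\qquad s\in\mathbb R.\tag{12}$$
For odd $r$ it holds because $b_r$ is odd. For even $r$ it holds because the jumps at $c_i$ and $-c_i$ are opposite.

**LEMMA 5.** *For every nonzero $\zeta\ge0$ in $C_c^\infty(\mathbb R^p)$,*
$$\limsup_{\varepsilon\to0}\ \varepsilon^{-r/d}\sup_G\Big|\int\psi(u)\zeta(x)\,d\mu\Big|\le K\Big(\int\zeta\Big)^{r/d}\Big(\int\zeta m\Big)^{1-r/d}.$$

PROOF. Put $h=\varepsilon^{1/d}$ and take a sequence $(h,G)$ along which the upper limit is attained. Fix a smooth function $\omega$ that equals 1 on $[-\frac12,\frac12]$ and vanishes outside $[-1,1]$. Let
$$s_L(t)=\omega(t/L)\,t_+^{r-1}/(r-1)!.$$

The function $\psi-\sum_iJ_is_1(\cdot-c_i)$ satisfies Lemma 2 with $k=r+1$, so it contributes $o(h^r)$. For fixed $L$ and small $h$, the function $s_1-s_{Lh}$ is smooth and supported in $[Lh/2,1]$. Its derivatives up to order $d$ are bounded by $Ct^{r-1-d}$. By Lemma 1 it contributes at most $C\varepsilon(Lh)^{r-d}=Ch^rL^{r-d}$. Therefore
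$$h^{-r}\int\psi\zeta\,d\mu=\sum_iJ_i\int s_L\,d\nu_{i,h}+O(L^{r-d})+o(1),\tag{13}$$
where the signed measures $\nu_{i,h}$ are defined by
$$\int q\,d\nu_{i,h}=h^{-1}\int q\Big(\frac{u-c_i}h\Big)\zeta(x)\,d\mu.$$

Let $A=\Pi\int\zeta$ and $B_i=g(c_i)\int\zeta m$. For $q\in C_c^\infty(\mathbb R)$, Lemma 1 gives
$$\limsup\Big|\int q\,d\nu_{i,h}\Big|\le A\|q^{(d)}\|_1.$$
Moreover, $\nu_{i,h}$ is a positive measure minus the measure with density $g(c_i+ht)\int\zeta m$. Its total variation on each compact set is therefore bounded. Along a subsequence, $\nu_{i,h}$ converges vaguely to some $\nu_i\ge-B_i\,dt$. By the Hahn–Banach theorem, $\nu_i=D_i^{(d)}$ for a function with $|D_i|\le A$. Since $\nu_i$ is a measure, $D_i\in C^{d-2}$.

The function $s_L$ is continuous with compact support, and $s_L^{(r)}=\delta_0+L^{-1}q_0(\cdot/L)$ for a fixed $q_0\in C_c^\infty$. Integration by parts gives
$$\lim\int s_L\,d\nu_{i,h}=\int s_L\,d\nu_i=(-1)^rD_i^{(d-r)}(0)+O(L^{r-d}).$$
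By Hörmander's inequality, $(-1)^rD_i^{(d-r)}(0)$ lies in the range of $-B_i^{1-r/d}(A/\Omega_d)^{r/d}b_r$. Let $L\to\infty$ in (13) and apply (12) with $s=\pm1$. □

PROOF OF THEOREM 3(a). Put $\xi(x)=e'M^{-1}x\,w(x)$. By Lemma 3 we may replace $e'(T(G)-\phi)$ by $\int\psi(u)\xi(x)\,d\mu$.

*Upper bound.* Write $\xi=\xi_+-\xi_-$ with $\xi_\pm=\frac12(\sqrt{\xi^2+\delta^2}\pm\xi)$. Apply Lemma 5 to each $\xi_\pm\chi_j$, where $\chi_j$ is the partition of mesh $\delta$ from Lemma 2. By (2), (3) and dominated convergence, the upper limits may be summed. The sum is at most
$$K\int\sqrt{\xi(x)^2+\delta^2}\ \sup_{|\tilde x-x|\le C\delta}m(\tilde x)^{1-r/d}\,dx,$$
with $C$ independent of $\delta$. Let $\delta\to0$.

*Lower bound.* Divide a large cube in $\mathbb R^p$ into small cubes $Q$. Choose smooth $\chi_Q$ with values in $[0,1]$, supported in the interior of $Q$. Choose cutoffs $\vartheta_i$ at the knots $c_i$ with disjoint supports. Let $B_{iQ}>0$ be strictly smaller than the minimum of $g(u)m(x)$ on $\operatorname{supp}\vartheta_i\times Q$.

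For each pair $(i,Q)$ form (6) with $h=\varepsilon^{1/d}$. For $D$ take a mollified translate of (11), with $A=\Pi$ and $B=B_{iQ}$. These perturbations have disjoint supports and are bounded by $\varepsilon$. By (7) their densities are at least $-B_{iQ}-O(h)$. For small $h$, adding all of them to $F$ therefore gives a probability distribution $G$ with $\|G-F\|\le\varepsilon$.

Choose each translate to maximize its contribution in (8). As the mollification is removed, the limit of $h^{-r}\int\psi\xi\,d\mu$ approaches
$$\Big(\frac\Pi{\Omega_d}\Big)^{r/d}\sum_{i,Q}B_{iQ}^{1-r/d}\max_t\Big\{-J_ib_r(t)\int\chi_Q\xi\Big\}.$$
Let $\chi_Q\to1_Q$ and $B_{iQ}\to g(c_i)\min_Qm$, shrinking the supports of the $\vartheta_i$. By (12) the resulting sum tends to $K\int|\xi|m^{1-r/d}$ as the cubes become small and exhaust $\mathbb R^p$. □

The $d$th derivative of (11) is a lattice of point masses minus a constant. Thus the least favorable distributions essentially round the residuals near the knots to a grid of spacing proportional to $\varepsilon^{1/d}$.

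## 5. The sequence and its bootstrapped empirical process.

Fix $a$ and $\kappa$ as in Theorem 1, and define $\beta$ by $\kappa=(a+\beta r)/(1+a)$. The condition $\kappa_a<\kappa<\frac12$ is equivalent to
$$a+2\beta r<1<a+2\beta d.\tag{14}$$

Divide $\mathbb Z$ into *regimes* by a stationary renewal process whose spacings $L$ satisfy $P(L=k)\propto k^{-2-a}$, $k\ge1$. Give the regimes independent symmetric signs. Let $N_t$ and $\sigma_t$ be the length and sign of the regime containing $t$, so that $P(N_0=k)\propto k^{-1-a}$. Let $\mathcal N$ be the $\sigma$-field of the renewal process, and let $\mathcal E$ include the signs as well. With $H_h$ from (10), put
$$G_t=F+\sigma_tH_{h_t},\qquad h_t=N_t^{-\beta}.$$

Under every $G_t$, both the first and the last $p$ coordinates have density $m$. Given $\mathcal E$, there is therefore a two-sided Markov chain $\{X_t\}$ of order $p$ with $Z_t\sim G_t$. Unconditionally it is stationary, and $Z_t\sim F$ because the signs are symmetric.

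**LEMMA 6.** *Given $\mathcal E$, the maximal correlation coefficients of $\{Z_t\}$ have a nonrandom, geometrically decreasing bound. Unconditionally, $\alpha(n)=O(n^{-a})$.*

PROOF. Let $P_t$ and $P$ be the transition operators on $L^2(m)$ determined by $G_t$ and $F$. By (10), $2G_t-F$ is a probability distribution with the same $p$-dimensional marginals. Hence $P_t=\frac12(P+\tilde P_t)$ with $\tilde P_t$ a Markov operator preserving $m$.

On functions of mean zero, $\|P^p\|<1$, because $2p$ consecutive values of the autoregression form a nondegenerate Gaussian vector. On these functions a product of $p$ consecutive $P_t$ therefore has norm at most $1-2^{-p}(1-\|P^p\|)$. The Markov property gives the first assertion.

For $A\in\sigma(X_t,t\le0)$ and $B\in\sigma(X_t,t\ge n)$, the probabilities $P(A\mid\mathcal E)$ and $P(B\mid\mathcal E)$ depend only on $\{G_t\}_{t\le0}$ and $\{G_t\}_{t\ge n}$, respectively. So it remains to bound the mixing coefficients of the signed regimes.

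The renewal probabilities satisfy $\pi_j=1/EL+O(j^{-a})$ [Rogozin (1973)]. Condition on all regimes that start at or before time 0. The next regime starts at a time $j_0$, and $P(j_0>n/2)=O(n^{-a})$. If $j_0\le n/2$, the conditional and stationary laws of the starting time of the regime containing $n$ differ in total variation by at most
$$\sum_{j\ge0}\big|\pi_{n-j_0-j}-1/EL\big|\,P(L>j)=O(n^{-a}),$$
where $\pi_j=0$ for $j<0$. Given this starting time, the law of $\{G_t\}_{t\ge n}$ does not depend on earlier regimes. □

We use the following Rosenthal inequality [Doukhan (1994), Section 1.4]. If the $Y_t$ are centered and geometrically strong-mixing, not necessarily stationary, then for $k\ge2$
$$\Big\|\sum Y_t\Big\|_k\le C_k\Big\{\Big(\sum\|Y_t\|_3^2\Big)^{1/2}+\Big(\sum\|Y_t\|_{k+1}^k\Big)^{1/k}\Big\}.\tag{15}$$
Here $C_k$ depends only on $k$ and the mixing bound. We apply it conditionally on $\mathcal E$.

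For a bounded function $q$, decompose
$$q(Z_t)-\int q\,dF=U_t+V_t,\qquad U_t=q(Z_t)-\int q\,dG_t,\qquad V_t=\sigma_t\int q\,dH_{h_t}.\tag{16}$$

Identify $[-\infty,\infty]^d$ with the unit cube through the marginal distribution functions of $F$. In the next lemma, $q=1_{(-\infty,z]}-1_{(-\infty,z']}$, and $\rho$ is the sup-distance of $z$ and $z'$ in the cube. By (6), for $0<\delta\le1$,
$$|H_h(z)-H_h(z')|\le Ch^d\min(1,\rho/h)\le Ch^{d-\delta}\rho^\delta.$$
By (14) we can fix $\delta\le\frac14$ with $1-2\beta(d-\delta)<a$. Then
$$A_n=1+n^{-1}\sum_{t=1}^nN_t^{1-2\beta(d-\delta)}$$
has a finite expectation independent of $n$, and $\sup_nA_n<\infty$ almost surely by the ergodic theorem.

For a regime $I$, let $n_I=|I\cap[1,n]|$ and let $v_I$ be the value of $|V_t|$ on $I$. Then
$$\sum_In_I^2v_I^2\le\sum_{t=1}^nN_tV_t^2\le CnA_n\rho^{2\delta}.\tag{17}$$

Let $l$ be admissible, put $n'=n-l+1$, and define
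$$Q(U,V)=\frac1{n'l}\sum_{i=0}^{n-l}\Big(\sum_{t=i+1}^{i+l}U_t\Big)\Big(\sum_{t=i+1}^{i+l}V_t\Big)=\frac1{n'}\sum_{s,t=1}^n\omega_{st}U_sV_t.$$
The weights lie in $[0,1]$, vanish for $|s-t|\ge l$, and equal $(1-|s-t|/l)_+$ for $l\le s,t\le n-l$. Put
$$Q_n=Q(U+V,U+V),\qquad c_{st}=E[U_sU_t\mid\mathcal E]+E[V_sV_t\mid\mathcal N],\qquad\bar Q_n=\frac1{n'}\sum_{s,t}\omega_{st}c_{st}.$$

**LEMMA 7.** *Let $k\ge4$, and let $\|\cdot\|_{k,\mathcal N}$ be the $L^k$-norm given $\mathcal N$. Uniformly in $z,z'$,*
$$\|W_n(z)-W_n(z')\|_{k,\mathcal N}\le C_k\big(A_n^{1/2}\rho^\delta+n^{-1/4}\big),\tag{18}$$
$$\|Q_n-\bar Q_n\|_{k,\mathcal N}\le C_kA_nn^{-\eta/2},\qquad\bar Q_n\le CA_n\rho^{2\delta}.\tag{19}$$
*For fixed $z,z'$, almost surely,*
$$\bar Q_n\to\sum_{j\in\mathbb Z}\operatorname{Cov}(q(Z_0),q(Z_j)).\tag{20}$$

PROOF. The one-dimensional marginals of $G_t$ are those of $F$, so $\int|q|\,dG_t\le d\rho$. Apply (15) to $\sum U_t$. Apply Khintchine's inequality and (17) to $\sum V_t$. This proves (18). Lemma 6 gives $|E[U_sU_t\mid\mathcal E]|\le C\rho e^{-c|s-t|}$ for some $c>0$, which together with (17) bounds $\bar Q_n$.

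We treat the three parts of $Q_n-\bar Q_n$ separately.

(i) Given $\mathcal E$, the variables $l^{-1}(U_{i+1}+\dots+U_{i+l})^2$ have bounded moments of every order, by (15). Within each residue class of $i$ modulo $2l$ they mix geometrically, uniformly in $l$. By (15) and Minkowski's inequality, $Q(U,U)-E[Q(U,U)\mid\mathcal E]$ has $L^k$-norm $O((l/n)^{1/2})$.

(ii) Given $\mathcal E$, $Q(U,V)$ is a linear combination of $U_1,\dots,U_n$ with coefficients $O(l/n)$. Its $L^k$-norm is $O(ln^{-1/2})$.

(iii) Given $\mathcal N$, $Q(V,V)$ is a nonnegative quadratic form in the signs. By (17) its trace is at most $CA_n$. By the Cauchy–Schwarz inequality, the bound $v_I\le C$ and (17), its largest eigenvalue is at most
$$(l/n')\max_In_Iv_I^2\le C(l/n)(nA_n)^{1/2}\le CA_n^{1/2}n^{-\eta}.$$
Its variance is at most twice the product of these two bounds. All $L^k$-norms of a polynomial of degree two in independent signs are comparable [Bonami (1970)]. So $Q(V,V)-E[Q(V,V)\mid\mathcal N]$ has norm $O(A_nn^{-\eta/2})$, and (19) follows.

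Finally, $\{(c_{t,t+j})_{j\in\mathbb Z}\}_t$ is stationary and ergodic, and
$$E\sum_j|c_{0j}|\le C+E[N_0V_0^2]<\infty.$$
By the ergodic theorem, each fixed lag $j$ contributes $Ec_{0j}=\operatorname{Cov}(q(Z_0),q(Z_j))$ to the limit of $\bar Q_n$. The lags $|j|>j_1$ contribute at most $E\sum_{|j|>j_1}|c_{0j}|$ in the limit. Letting $j_1\to\infty$ proves (20). □

Let $\Gamma_n$ be the dyadic grid in the cube with mesh in $(1/(2n),1/n]$. We use Kolmogorov's chaining bound in the following form. If $\|Y(z)-Y(z')\|_k\le A\rho^{\gamma}$ on $\Gamma_n$ and $k\gamma>d$, then
$$\Big\|\max_{z,z'\in\Gamma_n,\ \rho\le s}|Y(z)-Y(z')|\Big\|_k\le CAs^{\gamma-d/k},\tag{21}$$
with $C$ independent of $n$.

PROOF OF THEOREM 1(a). For distinct grid points, $n^{-1/4}\le C\rho^\delta$. By (18), the bound (21) applies to $W_n$ given $\mathcal N$, with $A=CA_n^{1/2}$. For $z$ in a grid cell $[\underline z,\bar z]$, monotonicity gives
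$$W_n(\underline z)-dn^{-1/2}\le W_n(z)\le W_n(\bar z)+dn^{-1/2}.\tag{22}$$
Hence $W_n$ is asymptotically equicontinuous, and $E\|W_n\|^2\le CEA_n\le C$.

Now let $q$ be a finite linear combination of quadrant indicators. As in (20), $n^{-1}\operatorname{Var}(\sum_{t\le n}U_t\mid\mathcal E)$ tends almost surely to the constant $\sum_jEU_0U_j$. A uniformly bounded, centered, geometrically mixing sequence whose normalized variance converges satisfies the central limit theorem [Herrndorf (1984)]. So the conditional law of $n^{-1/2}\sum U_t$ has a nonrandom normal limit.

Up to two boundary terms of order $O_P(1)$, $\sum_{t\le n}V_t$ is a sum of i.i.d. symmetric regime totals, whose number is asymptotic to $n/EL$. These totals are $O(L^{1-\beta d})$, so they have finite variance by (14). Anscombe's theorem gives a normal limit for $n^{-1/2}\sum V_t$, with variance $E[N_0V_0^2]=\sum_jEV_0V_j$.

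The second sum is $\mathcal E$-measurable, so the two limits are independent. Thus $W_n\Rightarrow W$, where $W$ is continuous and Gaussian, and the variances of its increments are the limits in (20). □

PROOF OF THEOREM 1(b). Deleting an incomplete last block changes $W_n^*$ by $O(ln^{-1/2})$, uniformly. The complete blocks make up a fraction of the sample that tends to 1. We may therefore compute as if $l$ divided $n$. Then
$$\operatorname{Var}^*(W_n^*(z)-W_n^*(z'))=Q_n-l\Big(\int q\,d(E^*F_n^*-F)\Big)^2,$$
and $E^*F_n^*-F_n$ has total variation $O(l/n)$.

There are $O(n^{2d})$ pairs of grid points. Use (18) and (19) with large $k$, Markov's inequality and the Borel–Cantelli lemma, all conditionally on $\mathcal N$. Almost surely, for large $n$,
$$\max_{\Gamma_n}|W_n|\le n^{1/8},\qquad\max_{\text{cells}}|W_n(\bar z)-W_n(\underline z)|\le n^{-\delta/2},\qquad\max_{z,z'\in\Gamma_n}|Q_n-\bar Q_n|\le n^{-\eta/4}.\tag{23}$$
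Fix a realization for which (23) holds, $\sup_nA_n<\infty$, and (20) holds for all dyadic $z,z'$. Uniformly on $\Gamma_n$,
$$\operatorname{Var}^*(W_n^*(z)-W_n^*(z'))=\bar Q_n+O(n^{-\eta/4}).$$

By (20) and polarization, the covariances of $W_n^*$ at dyadic points converge to those of $W$. Under $P^*$, $W_n^*$ is a sum of independent centered terms that are uniformly $O(n^{-\eta})$. Lindeberg's theorem gives convergence of the finite-dimensional distributions at dyadic points.

By (19) and Bernstein's inequality, for every $k$ and all distinct $z,z'\in\Gamma_n$,
$$\big(E^*|W_n^*(z)-W_n^*(z')|^k\big)^{1/k}\le C(\rho^\delta+n^{-\eta/8})\le C\rho^{\min(\delta,\eta/8)},$$
where $C$ depends on $k$ and the realization. So (21) applies. The analogue of (22) for $W_n^*$ has error $\sqrt n\{E^*F_n^*(\bar z)-E^*F_n^*(\underline z)\}$, which tends to zero uniformly by (23). Hence $W_n^*$ is asymptotically equicontinuous, and $W_n^*\Rightarrow W$. □

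## 6. Bootstrapping GM-estimates.

A regime of length $L$ shifts $n(F_n-F)$ by $O(L^{1-\beta d})$, but it shifts the estimating equation by an amount of order $L^{1-\beta r}$. By (14), only the first of these has finite variance.

PROOF OF THEOREM 1(c). Use (16) with $q=\Psi(\cdot,\phi)$, so that $n\Lambda(F_n)=\sum_{t\le n}(U_t+V_t)$. By Lemma 6, $\sum U_t=O_P(n^{1/2})$.

By (10), the total of $V_t$ over a regime of length $L$ and sign $\sigma$ is
$$\sigma L^{1-\beta r}(\lambda+O(L^{-\beta})).$$
These vectors are i.i.d. and symmetric. Their norms have tails asymptotic to a constant times $x^{-\gamma}$, where
$$\gamma=\frac{1+a}{1-\beta r}=\frac1{1-\kappa}\in(1,2),$$
and large values point asymptotically along $\pm\lambda$. They therefore belong to the domain of normal attraction of a symmetric $\gamma$-stable law on the line $\mathbb R\lambda$.

The two incomplete regimes contribute $O_P(1)$. By Lévy's maximal inequality, replacing the number of complete regimes by $\lfloor n/EL\rfloor$ causes an error $o_P(n^{1/\gamma})$. Hence $n^\kappa\Lambda(F_n)$ converges in law to $S\lambda$. Now (4) proves the claim with $v=M^{-1}\lambda$. □

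PROOF OF THEOREM 1(d). Let $b=1-a-2\beta r\in(0,1)$. Different regimes have independent signs, so
$$E\Big|\sum_{t=1}^l\Psi(Z_t,\phi)\Big|^2\le Cl+Cl\,E\big[\min(N_0,l)N_0^{-2\beta r}\big]\le Cl^{1+b}.$$
The resampled blocks are conditionally independent. The centering and the last block contribute $O(l/n)$ to $\Lambda(F_n^*)-\Lambda(F_n)$. Thus
$$EE^*|\Lambda(F_n^*)-\Lambda(F_n)|^2\le Cn^{-1}l^b=o\big(n^{-1+b/(1+a)}\big)=o(n^{-2\kappa}).$$

By (a) and (b), $\|F_n-F\|$ and $\|F_n^*-F\|$ tend to zero in probability. Apply (4) to both distributions and use $\Lambda(F_n)=O_P(n^{-\kappa})$. This gives $\hat\phi_n^*-\hat\phi_n=o_P(n^{-\kappa})$.

Every fixed bootstrap quantile of $|\hat\phi_n^*-\hat\phi_n|$ is then $o_P(n^{-\kappa})$. Since $P(S=0)=0$, the coverage tends to zero. □

It remains to show that no sequence can give a smaller exponent.

PROOF OF THEOREM 2. Let $S_n$ be one coordinate of $n\Lambda(F_n)$. By Lemma 3 and the boundedness of $\Psi$, $|\Lambda(G)|\le C\|G-F\|^{r/d}$ for every $G$. The assumption on $W_n$ therefore gives
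$$\|S_n\|_{2d/r}\le Cn^{1-r/(2d)}.$$
Consider two such sums over blocks of length $n$ separated by at least $n$. By Davydov's covariance inequality [see Lemma 1(a) of Bühlmann (1994)], their covariance is at most
$$Cn^{-a(1-r/d)}n^{2-r/d}=Cn^\nu,\qquad\nu=1+(1-a)(1-r/d)>1.$$

Split $S_{kn}$ into $k$ blocks and use the Cauchy–Schwarz inequality for adjacent ones:
$$ES_{kn}^2\le3k\,ES_n^2+Ck^2n^\nu.$$
Fix $k$ with $3k\le k^\nu/2$. Induction gives $ES_n^2\le Cn^\nu$ when $n$ is a power of $k$. Expansion in base $k$ and Minkowski's inequality extend the bound to every $n$.

Now fix $A\ge1$ and split $\{1,\dots,n\}$ into blocks of length $L=\lceil An^{1/(1+a)}\rceil$, the last one possibly shorter. Let $\Sigma_n$ be the part of $S_n$ from the odd blocks, or from the even blocks. By repeated use of the covariance inequality for bounded variables, its characteristic function differs from the product over its blocks by at most $C(n/L)L^{-a}$.

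Since $2-2\kappa_a=1+(\nu-1)/(1+a)$, it follows that for large $n$
$$\Big|1-E\exp\Big(\frac{is\Sigma_n}{n^{1-\kappa_a}}\Big)\Big|\le CnL^{-1-a}+Cs^2\frac{nL^{\nu-1}}{n^{2-2\kappa_a}}\le CA^{-1-a}+Cs^2A^{\nu-1}.$$
Taking first $A$ large and then $|s|$ small shows that $\Sigma_n/n^{1-\kappa_a}$ is tight. Hence $\Lambda(F_n)=O_P(n^{-\kappa_a})$, and (4) completes the proof. □
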